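# Bandits with Known Peaks: Minimax Regret and the Price of Unequal Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly selects some of $K$ arms within a budget and matches each of $U$ users to a selected arm. Preferences are single-peaked, with a known order and known peaks. Ben-Porat, Keinan and Torkan obtained regret $\tilde O(U\sqrt{KT})$ over $T$ rounds and asked for the optimal rate. We determine it up to logarithmic factors, and find that it depends on the costs. With unit costs it is $U\min\{\sqrt{(1+K/U)T},\,T^{2/3}\}$, which is just $U\sqrt T$ whenever $K\le U$. With arbitrary costs it is $U\min\{\sqrt{KT},\,T^{2/3}\}$. Polynomial-time algorithms attain both rates. For arbitrary costs, we also determine the minimax regret for preferences single-peaked on any tree.

## 1 Introduction

Consider a news service that commissions a few columnists each day and shows every reader one column. The columnists lie on a political spectrum, and each reader has named a favorite. The service knows that a reader's interest falls as one moves away from the favorite, but not how quickly. To choose its columnists well, must it try every columnist on every reader?

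Ben-Porat, Keinan and Torkan [1] formalized this as a combinatorial bandit problem with *single-peaked* (SP) preferences. Given the order and the peaks, their algorithm MvM has regret $\tilde O(U\sqrt{KT})$, the cost of solving a separate $K$-armed problem for each user. They left open a polynomial gap between this guarantee and their lower bounds.

We close the gap. When all arms cost the same, users can share the work of exploration, and the regret falls by a factor of $\sqrt{\min\{U,K\}}$ at long horizons. When costs differ, this saving can be impossible, even though the costs are known and at most two arms are affordable at once.

### 1.1 Our Contributions

**Unit costs allow shared exploration.** We give an efficient algorithm with regret $\tilde O(U\sqrt T+\sqrt{UKT})$. Duality shows that, across near-optimal sets of arms, a user's close decisions concentrate near a single utility level. The user needs accurate individual estimates only there. Elsewhere, sums over users suffice.

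**Unequal costs prevent it.** We prove a lower bound of $\Omega(U\min\{\sqrt{KT},T^{2/3}\}/\log U)$ with independent rewards. Hence MvM is optimal up to logarithms over arbitrary costs when $T\ge K^3$.

**The rate at every horizon.** In both regimes we achieve $\tilde O(UT^{2/3})$, with only polylogarithmic dependence on $K$, and prove matching lower bounds. All our algorithms use one elimination scheme, which turns accuracy on average into accuracy for all surviving solutions.

**Richer structures.** For preferences single-peaked on a tree, the regret is determined by how quickly the tree shrinks when its leaves are repeatedly removed. An analogous result holds for every partial order.

### 1.2 Related Work

**Multi-armed bandits.** The closest work is [1], whose model and path representation we use. General semi-bandit bounds [2] also give $\tilde O(U\sqrt{KT})$. Independence of rewards improves gap-dependent bounds [3, 4], but not this worst-case rate in general. Unimodal bandits [5] search for an unknown peak, and resource-allocation bandits [6] handle many levels through a Lipschitz assumption, which we do not make.

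We borrow several ideas. Elimination with an optimized sampling distribution follows [7], and our concave potential is of the kind used in [8]. Sampling where a comparison is undecided comes from active learning [9]. Pooled confidence bands for monotone functions are classical [10]. Our lower bounds use the argument of [11], a staircase like the one used for pricing in [12], and the moment-matching method of [13, 14].

**Single-peaked preferences.** With unit costs, the offline problem is Chamberlin–Courant committee selection. It is tractable on a line [15], where its linear relaxation is integral [16], and NP-hard on general trees [17]. We show that this integrality also has a statistical benefit.

## 2 Problem Definition

### 2.1 Model

Arm $k\in[K]$ has a known positive integer cost $c_k\le B$. A matching $\pi:[U]\to[K]$ *selects* the arms in its image, and is feasible if their total cost is at most $B$. In each round the learner plays a feasible matching and observes every user's reward. Rewards lie in $[0,1]$ and are independent across users, arms and rounds. The pair $(u,k)$ has a fixed distribution with mean $\theta_{u,k}$.

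Let $V(\pi)=\sum_u\theta_{u,\pi(u)}$, and let $\mathrm{OPT}$ be its maximum over feasible matchings. For a known horizon $T$, the regret is
$$R_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^T V(\pi_t).$$

### 2.2 Known Single-Peaked Structure

The learner is given peaks $p(u)$ such that
$$\theta_{u,1}\le\dots\le\theta_{u,p(u)}\ge\dots\ge\theta_{u,K}.$$
Let $\mathcal R_{\rm any}$ be the minimax regret under the worst choice of costs, budget and peaks. Define $\mathcal R_{\rm unit}$ likewise, with all costs equal to $1$. Tildes hide powers of $\log(UKT)$.

**Theorem 1.** *For all $U,K\ge3$ and $T\ge1$,*
$$\mathcal R_{\rm unit}=\tilde\Theta\Big(U\min\big\{\sqrt{(1+K/U)T},\;T^{2/3}\big\}\Big),\qquad
\mathcal R_{\rm any}=\tilde\Theta\Big(U\min\big\{\sqrt{KT},\;T^{2/3}\big\}\Big).$$
*Both rates are attained in time $\mathrm{poly}(U,K,B,\log T)$ per round.*

The lower bounds are Theorems 2 and 3. The upper bounds are Theorems 7 and 10, where for unit costs we run whichever algorithm has the better guarantee. All proofs appear in the appendices.

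## 3 Statistical Hardness with Known Peaks

**Theorem 2.** $\mathcal R_{\rm unit}=\Omega\big(U\min\{\sqrt{(1+K/U)T},\,T^{2/3}\}\big)$.

The main construction gives each pair of users its own block of arms. A stronger bound needs many users to share the same arms. The obstacle is that their independent noise then averages out.

Unequal costs overcome this obstacle. We use them to pair each candidate arm with its own reference arm of known value. Many users are nearly indifferent within every pair, so the value of a pair involves $\sum_u (X_u)_+$, where $X_u$ is user $u$'s scaled preference for the candidate. Averaging over users improves estimates of this nonsmooth sum by only logarithmic factors.

**Theorem 3.** $\mathcal R_{\rm any}=\Omega\big(U\min\{\sqrt{KT},\,T^{2/3}\}/\log U\big)$.

**Comparison with the earlier lower bound.** Theorem 3 of [1] states a bound of $\Omega(\max\{U\sqrt T,\sqrt{KT}\})$ for known peaks, assuming $T\ge U,K$. Its second term cannot hold throughout that range. For $U=3$ and $K=T$ it is linear in $T$, whereas Theorem 1 gives $\tilde O(T^{2/3})$. In the instances used there, moving the best arm changes the means of all arms in between, which permits noisy binary search. The term is correct for $T\ge K^3$, by Theorem 2.

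## 4 Online Algorithm for Arbitrary Costs

Let $\ell=\lceil C_0\ln(UKT)\rceil$ for a large constant $C_0$. Our algorithms play in *batches*. Within a batch, matchings are drawn independently from a distribution fixed at its start. We charge each round its expected regret under that distribution.

The analysis invokes $O(UK^2T)$ concentration inequalities, each failing with conditional probability at most $2e^{-\ell}$. We work on the *clean event* that all of them hold. Its complement contributes $O(1)$ regret. If an inconsistency arises, such as an empty confidence interval, the learner continues arbitrarily.

### 4.1 The Spread-and-Eliminate Algorithm

We describe the problem linearly, using a set $E$ of at most $U(K+2)^2$ coordinates, an unknown vector $g\in[0,U]^E$, and a known polytope $\mathcal M_0\subseteq[0,1]^E$ with $\max_{\mu\in\mathcal M_0}\langle g,\mu\rangle=\mathrm{OPT}$. Write $\mathrm{gap}(\mu)=\mathrm{OPT}-\langle g,\mu\rangle$.

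**Definition 1 (Refinement routine).** Let $N_1,N_2,N_4,\dots$ be positive integers with $4N_h\le N_{2h}\le8N_h$. A *refinement routine* receives $h$ and $\mu\in\mathcal M_0$ with $\mathrm{gap}(\mu)\le U/h$. It plays between $N_h$ and $3N_h$ rounds with regret $O(N_hU/h)$. It returns an interval containing each $g(e)$, and the vector $w$ of their widths satisfies
$$\langle w,\mu\rangle\le \frac{U}{16\ell h}.$$

A routine is thus required to be accurate only at the point it is given. To choose these points, set $\beta=1-1/\ell$ and $\iota=e^{-\ell}U|E|$, and define
$$\Psi(w,\mu)=\sum_{e\in E}w(e)\,\mu(e)^\beta .$$

> **Algorithm 1: Spread-and-Eliminate**
>
> Set $\mathcal M\leftarrow\mathcal M_0$ and $[\underline g(e),\overline g(e)]\leftarrow[0,U]$ for all $e$. For $h=1,2,4,\dots$, until the horizon ends:
>
> 1. Repeat $\ell^2$ times: find $\mu\in\mathcal M$ maximizing $\Psi(\overline g-\underline g,\mu)$ to within $\iota$, run the routine on $(h,\mu)$, and intersect its intervals with the current ones.
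> 2. Set $\mathcal M\leftarrow\{\mu\in\mathcal M:\langle\overline g,\mu\rangle\ge\max_{\nu\in\mathcal M}\langle\underline g,\nu\rangle\}$.

The exponent $\beta<1$ rewards spreading mass over many uncertain coordinates. If almost as much uncertainty remained elsewhere after a call, a mixture would have been a better choice than $\mu$.

**Lemma 4.** *Suppose all points of $\mathcal M$ have gap at most $U/h$. After Step 1, every $\mu\in\mathcal M$ satisfies $\langle\overline g-\underline g,\mu\rangle\le U/(4h)$.*

**Proposition 5.** *For every power of two $h$, Algorithm 1 has regret $O\big(U(\ell^2N_h+T)/h\big)$.*

### 4.2 Pooled Confidence Intervals

A *chain* of a user is a sequence of arms along which the user's means are known to be nondecreasing. On the line, the arms split into the chains $(1,\dots,p(u))$ and $(K,\dots,p(u)+1)$. A *segment* is a contiguous part of a chain.

Fix a user and a batch of length $n$, and let $x$ be the distribution of the user's arm. Suppose segment $I$ receives $n_I\ge1$ pulls with average reward $\bar r_I$. For an arm $k$, let

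- $\mathrm{UCB}_k$ be the minimum of $1$ and all $\bar r_I+\sqrt{\ell/n_I}$ with $I$ starting at or after $k$ in its chain;
- $\mathrm{LCB}_k$ be the maximum of $0$ and all $\bar r_I-\sqrt{\ell/n_I}$ with $I$ ending at or before $k$ in its chain.

Both bounds are nondecreasing along each chain.

**Lemma 6.** *These intervals contain the means. For any chain $C$, any real interval $J$ and any $\delta\in(0,1]$,*
$$x\{k\in C:\theta_{u,k}\in J,\ \mathrm{UCB}_k-\mathrm{LCB}_k>\delta\}\le\min\Big\{|C|,\,1+\frac{2|J|}\delta\Big\}\cdot\frac{256\,\ell}{n\delta^2}.$$

Our first routine takes user–arm pairs as coordinates, plays one batch with marginals $\mu$, and returns the pooled intervals. We state its guarantee in a form that also covers Section 6. For a sequence $\lambda=(\lambda_h)_{h\ge1}$, put
$$\rho_\lambda(T)=\max_{h\in\mathbb N}\min\big\{T/h,\ \sqrt{\lambda_hT}\big\}.$$

**Theorem 7.** *Let $\lambda$ be a nondecreasing sequence of positive integers with $\lambda_{2h}\le2\lambda_h$. Suppose that, for every $h$, each user's arms can be partitioned into chains with $\sum_C\min\{|C|,h\}\le\lambda_h$. Then regret $\tilde O(U\rho_\lambda(T))$ is achievable for any known family of feasible matchings.*

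*On the line, one can take $\lambda_h=\min\{2h,K\}$, so that $\rho_\lambda(T)=\Theta(\min\{\sqrt{KT},T^{2/3}\})$. Under a budget constraint, the algorithm then runs in time $\mathrm{poly}(U,K,B,\log T)$ per round.*

## 5 Online Algorithm for Unit Costs

### 5.1 Paths and Critical Levels

View a nonempty set $S=\{k_1<\dots<k_m\}$ with $m\le B$ as the path $0,k_1,\dots,k_m,K+1$, where $0$ and $K+1$ are dummy arms. Let $E$ be the set of pairs $(a,b)\ne(0,K+1)$ with $0\le a<b\le K+1$, and let $\mathcal M_0$ be the convex hull of the paths' edge indicators.

User $u$ *belongs* to the edge $e=(a,b)$, written $u\in e$, if $a\le p(u)<b$. Each user belongs to exactly one edge of any path, and a real endpoint of that edge is a best arm for the user in $S$. Hence we may take
$$g(e)=\sum_{u\in e}\max\{\theta_{u,k}:k\text{ is a real endpoint of }e\}.$$
Every $\mu\in\mathcal M_0$ is the vector of edge probabilities of a random path. Its restriction to the edges containing $u$ is a probability distribution $\mu_u$.

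Given a number $\alpha_u$, let $s_u(a,b)$ be its distance from the interval with endpoints $\theta_{u,a}$ and $\theta_{u,b}$. If $a$ or $b$ is a dummy, let $s_u(a,b)=0$.

**Lemma 8 (Critical levels).** *With unit costs, there are $\alpha_1,\dots,\alpha_U\in[0,1]$ such that*
$$\sum_u\mathbb E_{e\sim\mu_u}s_u(e)\le\mathrm{gap}(\mu)\qquad\text{for all }\mu\in\mathcal M_0 .$$

In a near-optimal set, a user's two options therefore tend to straddle $\alpha_u$. If they are hard to tell apart, both are close to $\alpha_u$. The algorithm never needs to know these levels.

### 5.2 The Compare-then-Sum Routine

Let $N=N_h=h^2N_1$, where $N_1$ is the least power of two above $C_1\ell^5(1+K/U)$ and $C_1$ is a large constant. In every round, the routine draws a path with edge probabilities $\mu$ and assigns each user an endpoint of their edge.

**Comparison stage.** Start with $[\mathrm{LCB}_{u,k},\mathrm{UCB}_{u,k}]=[0,1]$. Play batches of lengths $1,2,4,\dots,N$, and after each one intersect the intervals with that batch's pooled intervals.

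An edge is *contested* for $u$ if both endpoints are real and their intervals intersect. On a contested edge, the user takes a uniformly random endpoint. Otherwise, the user takes the endpoint with the higher interval, or the only real endpoint.

The *doubt* $d_u(e)$ is the larger of the two widths if $e$ is contested, and $0$ otherwise. The user loses at most $2d_u(e)$ relative to the better endpoint. Write $D=\sum_u\mathbb E_{e\sim\mu_u}d_u(e)$.

**Lemma 9.** *After a batch of length $n$, for every $\Lambda\ge1$,*
$$D\le\mathrm{gap}(\mu)/\Lambda+O\big(U\sqrt{\Lambda\ell/n}\big).$$

This bound depends on $K$ only through $\ell$.

**Summation stage.** Freeze the intervals and give the dummy arms $\mathrm{LCB}=-1$. On edge $(a,b)$, user $u$ now takes $a$ if $\mathrm{LCB}_{u,a}\ge\mathrm{LCB}_{u,b}$, and $b$ otherwise. This rule also loses at most $2d_u(e)$.

Let $\mathsf L(a,b)$ and $\mathsf R(a,b)$ be the users of the edge who take $a$ and $b$, respectively. The lower bounds are monotone along chains, so
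$$\mathsf L(a,b)\subseteq\mathsf L(a,b')\ \text{ for } b'\ge b,\qquad \mathsf R(a,b)\subseteq\mathsf R(a',b)\ \text{ for } a'\le a.\tag{1}$$
One round therefore informs many edges, which is why we pay for $K$ arms rather than $K^2$ edges.

Play one fresh batch of length $N$, and use only its rewards in what follows. Let $\hat\theta^+_{u,k}$ be the user's average reward on the first arm at or after $k$ in its chain that the user pulled, or $1$ if there is none. Define $\hat\theta^-_{u,k}$ from the last pulled arm at or before $k$, with default $0$.

Let $n(a,b)$ count the rounds whose path contains an edge $(a,b')$ with $b'\ge b$. Our interval for $\sum_{u\in\mathsf L(a,b)}\theta_{u,a}$ is
$$\Big[\sum_{u\in\mathsf L(a,b)}\hat\theta^-_{u,a}-r(a,b),\ \sum_{u\in\mathsf L(a,b)}\hat\theta^+_{u,a}+r(a,b)\Big],\qquad r(a,b)=\sqrt{\frac{\ell\,|\mathsf L(a,b)|}{\max\{1,n(a,b)\}}}.\tag{2}$$
Treat $\mathsf R(a,b)$ symmetrically. For $g(e)$, return the sum of the two intervals, with its upper end raised by $2\sum_{u\in e}d_u(e)$.

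**Theorem 10.** *With unit costs, Compare-then-Sum is a refinement routine. Using it, Algorithm 1 has regret $\tilde O(U\sqrt T+\sqrt{UKT})$ and runs in time $\mathrm{poly}(U,K,\log T)$ per round.*

## 6 Extensions

### 6.1 Preferences Single-Peaked on a Tree

Suppose the arms are the vertices of a known tree, and each user's means are nonincreasing along every path leaving the user's known peak. Prune the tree in steps, each deleting all vertices of degree at most one. Let $\mathrm{lev}(k)$ be the step in which $k$ is deleted, and let $\lambda_h=|\{k:\mathrm{lev}(k)\le h\}|$.

**Theorem 11.** *For every tree with $K\ge3$ vertices and every $U\ge3$, the minimax regret under the worst costs, budget and peaks is $\tilde\Theta(U\rho_\lambda(T))$.*

For example, if $m\ge2$ paths of equal length meet at a center, the rate is $U\min\{T,\sqrt{KT},m^{1/3}T^{2/3}\}$.

### 6.2 Arbitrary Ordinal Information

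Now suppose each user's means are monotone in a known partial order $P$ on $K\ge2$ arms, and the feasible matchings form an arbitrary known family. Let $\lambda_h$ be the largest size of a union of $h$ antichains of $P$.

**Theorem 12.** *For every $P$ and every $U\ge2$, the minimax regret under the worst feasible family is $\tilde\Theta(U\rho_\lambda(T))$.*

Theorems 11 and 12 are statistical results and make no claim about running time.

## 7 Discussion

We determined the minimax regret with known single-peaked structure up to logarithmic factors. At long horizons, knowing the peaks saves a factor of $\sqrt{\min\{U,K\}}$ under unit costs, and at most logarithmic factors under the worst costs.

Several questions remain. We have not optimized the logarithms, and we do not treat unknown orders. The hard instances of Theorem 3 use integer costs as large as $\Theta(K)$, so the rate for small unequal costs is open. So is the unit-cost rate on trees, where our proof of Lemma 8 does not apply.

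## A Deferred Proofs from Section 3

In the lower bounds, rewards are Bernoulli and unspecified means are zero. We bound the regret averaged over a random instance whose costs and peaks are fixed.

### A.1 Unit Costs

The following lemma is the standard argument of [11].

**Lemma 13.** *Let $A$ be a set of $s\ge2$ arms, and let $\varepsilon\le\frac18\sqrt{s/T}$. Suppose user $u$ has means in $[1/4,3/4-\varepsilon]$ on $A$. Raise one of them by $\varepsilon$, chosen uniformly and independently of the rest of the instance. In expectation, $u$ misses the raised arm in at least $T/4$ rounds.*

*Proof.* Condition on the rest of the instance. Let $n_a$ count the user's pulls of $a$. Write $\mathbb E_a$ for expectation when $a$ is raised, and $\mathbb E_0$ when nothing is. Each pull of $a$ contributes at most $16\varepsilon^2/3$ to the KL divergence, so Pinsker's inequality gives
$$\mathbb E_an_a\le\mathbb E_0n_a+T\sqrt{\tfrac83\varepsilon^2\,\mathbb E_0n_a}.$$
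Since $\sum_a\mathbb E_0n_a\le T$, the average over $a$ is at most $T/2+T/\sqrt{24}\le3T/4$. ∎

**Proof of Theorem 2.** We use two constructions.

*Three arms.* Take three consecutive arms $a,z,b$, budget $2$, and three groups of $n=\lfloor U/3\rfloor$ users. The first group has means $(1/2,3/4,1/2)$ on these arms. For each of its users, independently raise $a$ or $b$ by $\varepsilon=1/(8\sqrt T)$. The second group has mean $1$ on $a$, and the third has mean $1$ on $b$.

The optimum is $n(5/2+\varepsilon)$, while a matching that does not select both $a$ and $b$ has value at most $7n/4$. Each round therefore costs at least $\varepsilon$ for every user who misses their raised arm. Lemma 13 gives regret $\Omega(U\sqrt T)$, which proves the theorem for $K\le U$. This construction also works on any tree with at least three vertices.

*Blocks.* For $K>U$, let
$$B=m=\lfloor U/2\rfloor,\qquad s=\min\{\lfloor K/m\rfloor,\lceil T^{1/3}\rceil+1\}\ge2,\qquad\varepsilon=\tfrac18\min\{\sqrt{s/T},1/s\}.$$
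Form $m$ disjoint blocks of $s$ consecutive arms, each with two users. On the block's $j$th arm, their means are $1/2+j\varepsilon$ and $1/2-j\varepsilon$. Independently in each block, raise a uniformly chosen mean of the first user by $\varepsilon$. The rows remain single-peaked at the ends of the block, and $\mathrm{OPT}\ge m(1+\varepsilon)$.

A block with no selected arm earns $0$, and one with several earns at most $1+s\varepsilon\le9/8$. By the budget, blocks of the first kind are at least as numerous as those of the second. On average, these blocks thus fall at least $7/16\ge\varepsilon$ short of $1+\varepsilon$. A block with one selected arm earns at most $1+\varepsilon$, and at most $1$ if its first user misses the raised arm.

Lemma 13 now gives regret at least
$$m\varepsilon T/4=\Omega\big(U\min\{\sqrt{sT},T/s\}\big)=\Omega\big(U\min\{\sqrt{KT/U},T^{2/3}\}\big).\qquad∎$$

### A.2 Arbitrary Costs

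We use the following consequence of [14, Lemma 1] and Bernstein's estimate for polynomial approximation of $|x|$, quoted there. For every even $M>0$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $M$ and
$$\int|x|\,d\nu_1-\int|x|\,d\nu_0=2\delta_M,\qquad\delta_M=\Omega(1/M).$$

For $X\in[-1,1]^n$, write $Y(X)=\frac1n\sum_u(X_u)_+$.

**Lemma 14.** *Let $n\ge1$, and let $M$ be the least even integer with $M\ge\ln(8n)$. There are $y\ge0$ and distributions $Q_0,Q_1$ on $[-1,1]^n$ with these properties.*

1. *Almost surely, $Y\le y$ under $Q_0$ and $Y\ge y+c/M$ under $Q_1$, where $c>0$ is an absolute constant.*
2. *Let $m\in[1/2,3/4]$, $\varepsilon\le1/4$ and $N\varepsilon^2\le M/120$. Draw $X$, and then $N$ independent $\mathrm{Ber}(m+\varepsilon X_u)$ samples for each $u$. The laws of the samples under $Q_0$ and $Q_1$ are within total variation distance $1/4$.*

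*Proof.* Begin with the product measures $\nu_0^n$ and $\nu_1^n$. Relative to $\mathrm{Ber}(m)^N$, one user's samples have density $\mathbb E\prod_{t\le N}(1+\kappa X_uZ_t)$. Here the $Z_t$ are the standardized samples, and $\kappa^2=\varepsilon^2/(m(1-m))\le16\varepsilon^2/3$.

Products of distinct $Z_t$ are orthonormal, and the moments agree up to order $M$. The squared $L^2$ distance between the two densities is therefore at most
$$4\sum_{j>M}\binom Nj\kappa^{2j}\le4\sum_{j>M}\Big(\frac{eN\kappa^2}{j}\Big)^j\le4\sum_{j>M}e^{-2j}\le e^{-2M}.$$
For all $n$ users together, the total variation distance is at most $ne^{-M}/2\le1/16$.

By symmetry of $\nu_0$ and $\nu_1$, the two expectations of $Y$ differ by $\delta_M$. Let $y=\mathbb E_{\nu_0^n}Y+\delta_M/3$. Obtain $Q_0$ and $Q_1$ by conditioning on $Y\le y$ and on $Y\ge y+\delta_M/3$, respectively. By Hoeffding's inequality, each excluded event has probability at most $\exp(-2n\delta_M^2/9)$. This is at most $1/16$ once $n$ exceeds an absolute constant $n_0$, and both properties follow.

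For $n\le n_0$, take $y=0$ and the point masses at $0$ and $(\tau,\dots,\tau)$. The KL divergence between the sample laws is at most $nM\tau^2$, so a small absolute constant $\tau$ suffices. ∎

**Proof of Theorem 3.** We prove the bound $\Omega(U\rho_\lambda(T)/\log U)$ for any tree, in the notation of Section 6.1. The line is the case $\mathrm{lev}(k)=\min\{k,K+1-k\}$, where $\lambda_h=\min\{2h,K\}$.

*The tree.* Let $H\ge2$ be the largest level, and root the tree at a vertex $z$ of level $H$. Until the last pruning step, the surviving vertices form a subtree containing $z$. Hence a non-root vertex has level one more than the largest level of its children, or level $1$ if it has none. Since $z$ survives step $H-1$, it has at least two children of level at least $H-1$.

We have $K\le\lambda_{H-1}+2\le2\lambda_{H-1}$. It therefore suffices to prove a bound of $\Omega(U\min\{T/h,\sqrt{\lambda_hT}\}/\log U)$ for each $h\le H-1$.

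One of the two children heads a subtree containing at most $\lambda_h/2$ vertices of level at most $h$. Call it the *reference branch*. It contains a path $b_1,\dots,b_h$ with $\mathrm{lev}(b_j)=j$. Let $A$ be the set of vertices of level at most $h$ outside this branch, so $|A|\ge\lambda_h/2$. If $|A|<16$, the three-arm construction gives the bound. Assume $|A|\ge16$.

*The instance.* Let $n=\lfloor U/3\rfloor$, take $M$ from Lemma 14, and set
$$N=\Big\lfloor\frac{8T}{|A|}\Big\rfloor,\qquad\varepsilon=\min\Big\{\frac1{16h},\sqrt{\frac{M|A|}{960\,T}}\Big\},\qquad m_j=\frac12+2\varepsilon\min\{j,h+1\}\le\frac34 .$$
Each $a\in A$ has a vector $X^a\in[-1,1]^n$. There are three groups of $n$ users.

- Group 1 has peak $z$. User $u$ has mean $m_{\mathrm{lev}(k)}$ on arm $k$, plus $\varepsilon X^k_u$ if $k\in A$.
- Group 2 has peak $z$, and mean $m_{\mathrm{lev}(k)}$ on every arm $k$ outside the reference branch.
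- Group 3 has peak $b_1$, and mean $1-4\varepsilon j$ on $b_j$.

All rows are single-peaked, since $m_j+\varepsilon=m_{j+1}-\varepsilon$ for $j\le h$.

Let $B=5h$. An arm $a\in A$ costs $2h+\mathrm{lev}(a)$, arm $b_j$ costs $3h-j$, and every other arm costs $B$. At most two arms can be selected.

*Values.* A matching that selects no $b_j$ has value at most $3n/2$. One that selects only arms $b_j$ has value at most $7n/4$. Any other feasible matching selects $\{a,b_j\}$ with $a\in A$ and $i=\mathrm{lev}(a)\le j$. The best value on this pair is
$$\sum_{u\le n}\max\{m_i+\varepsilon X^a_u,\,m_j\}+nm_i+n(1-4\varepsilon j).$$
This is at most $2n$ if $i<j$, and equals $2n+n\varepsilon Y(X^a)$ if $i=j$.

*Change of measure.* First draw all $X^a$ independently from $Q_0$. Some $a^\star\in A$ is selected at most $2T/|A|$ times in expectation. By Markov's inequality, it is selected at most $N$ times with probability at least $3/4$.

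Now draw $X^{a^\star}$ from $Q_1$ instead. Generate all reward sequences in advance. Whether $a^\star$ is selected at most $N$ times is determined by each group 1 user's first $N$ samples on $a^\star$, together with independent randomness whose law has not changed. Since $N\varepsilon^2\le M/120$, Lemma 14 shows that this event still has probability at least $1/2$.

Every round that does not select $a^\star$ now has regret at least $cn\varepsilon/M$. As $N\le T/2$, the expected regret is at least
$$\frac{cn\varepsilon T}{4M}=\Omega\Big(U\min\Big\{\frac T{hM},\sqrt{\frac{\lambda_hT}M}\Big\}\Big).$$
Finally, $M=O(\log U)$. ∎

## B Deferred Proofs from Section 4

**Proof of Lemma 4.** For $t\in[0,1]$ we have $t\le t^\beta\le3t+3e^{-\ell}$, as one sees by treating $t\ge e^{-\ell}$ and $t<e^{-\ell}$ separately. Thus, for $w\in[0,U]^E$,
$$\langle w,\mu\rangle\le\Psi(w,\mu)\le3\langle w,\mu\rangle+3\iota.\tag{3}$$
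Write $\Psi(w)=\max_{\mu\in\mathcal M}\Psi(w,\mu)$. Consider a call at $\mu$ that changes the widths from $w$ to $w'\le w$, and let $\nu$ attain $\Psi(w')$. The midpoint $\bar\mu=(\mu+\nu)/2$ lies in $\mathcal M$ and dominates both $\mu/2$ and $\nu/2$. Therefore
$$\Psi(w)\ge\Psi(w-w',\bar\mu)+\Psi(w',\bar\mu)\ge2^{-\beta}\big(\Psi(w,\mu)-\Psi(w',\mu)+\Psi(w')\big).$$
We have $\Psi(w,\mu)\ge\Psi(w)-\iota$ and $2^\beta-1\le\beta$. Together with (3) and Definition 1, this gives
$$\Psi(w')\le\beta\,\Psi(w)+\frac{3U}{16\ell h}+4\iota .$$
Initially $\Psi(w)\le U|E|$, and $\beta^{\ell^2}\le e^{-\ell}$. After $\ell^2$ calls, the potential is thus at most $3U/(16h)+5\ell\iota$. A completed phase has $h\le T$, so this is at most $U/(4h)$ when $C_0$ is large. Apply (3) once more. ∎

**Proof of Proposition 5.** We claim that at the start of phase $h$, the set $\mathcal M$ contains an optimal point $\mu^\star$, and all its points have gap at most $U/h$. This holds for $h=1$. Since the intervals are valid, $\mu^\star$ survives Step 2. By Lemma 4, any survivor $\mu$ satisfies
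$$\langle g,\mu\rangle\ge\langle\overline g,\mu\rangle-\frac U{4h}\ge\langle\underline g,\mu^\star\rangle-\frac U{4h}\ge\mathrm{OPT}-\frac U{2h}.$$
This proves the claim, so phase $h'$ has regret $O(\ell^2N_{h'}U/h')$.

Fix $h$. The phases $h'\le h$ contribute a geometric sum of order $\ell^2N_hU/h$. A phase $h'>h$ starts only if the previous one finished, so $\ell^2N_{h'}\le8\ell^2N_{h'/2}\le8T$. These phases contribute $O(\sum_{h'>h}TU/h')=O(TU/h)$. ∎

**Proof of Lemma 6.** Condition on the arms drawn in the batch. By Hoeffding's inequality, each $\bar r_I$ is within $\sqrt{\ell/n_I}$ of its expectation. That expectation lies between the means of the first and last arms of $I$, so the intervals are valid. By Chernoff's inequality, we also have, for every segment,
$$n\,x(I)\ge8\ell\quad\Longrightarrow\quad n_I\ge n\,x(I)/2.\tag{4}$$

The arms of $C$ with means in $J$ split into at most $\min\{|C|,1+2|J|/\delta\}$ segments, on each of which the means vary by at most $\delta/2$. Fix one such segment $I$, and let $\gamma=128\ell/(n\delta^2)$.

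Suppose the parts of $I$ ending at $k$ and starting at $k$, both including $k$, each have mass at least $\gamma$. By (4), both have confidence radius at most $\delta/8$. Hence
$$\mathrm{UCB}_k\le\max_{j\in I}\theta_{u,j}+\delta/4,\qquad\mathrm{LCB}_k\ge\min_{j\in I}\theta_{u,j}-\delta/4,$$
and the width at $k$ is at most $\delta$. The remaining arms form a prefix and a suffix of $I$, each of mass less than $\gamma$. ∎

**Proof of Theorem 7.** Take $E=[U]\times[K]$ and $g=\theta$, and let $\mathcal M_0$ be the convex hull of the feasible matchings. Play $N_h=C_2\ell^4h^2\lambda_h$ rounds with marginals $\mu$, where $C_2$ is a large integer. Each round has regret $\mathrm{gap}(\mu)\le U/h$.

Use the chain partitions for $h$, and let $\eta=1/(32\ell h)$. For $\delta\in[\eta,1]$ we have $\sum_C\min\{|C|,1+2/\delta\}\le96\ell\lambda_h$. By Lemma 6 with $J=[0,1]$, each user's expected width is at most
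$$\eta+\int_\eta^1 96\ell\lambda_h\cdot\frac{256\ell}{N_h\delta^2}\,d\delta\le2\eta .$$
Summing over users verifies Definition 1. Rounding $h$ down to a power of two in Proposition 5 gives regret $\tilde O(U(h\lambda_h+T/h))$ for every integer $h\ge1$.

If $\lambda_1>T$, then $\rho_\lambda(T)=T$ and the claim is trivial. Otherwise take the largest $h$ with $h^2\lambda_h\le T$. Then $T/(h+1)<\sqrt{\lambda_{h+1}T}$, so
$$h\lambda_h+T/h\le2T/h\le4T/(h+1)\le4\rho_\lambda(T).$$

For efficiency on the line, use the acyclic graph underlying the dynamic program of [1]. A node records the last selected arm and the budget spent, and source–sink paths are the nonempty affordable sets. Take a unit flow in this graph. For each user $u$ and each arc from arm $a$ to arm $b$ with $a\le p(u)<b$, split the arc's flow between its real endpoints. Replace $\mathcal M_0$ by the set of resulting user–arm marginals.

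This polytope contains an optimal matching and has a linear description, with auxiliary variables, of size $\mathrm{poly}(U,K,B)$. Any of its points can be played by sampling a path and then the users' endpoints. Algorithm 1 adds $O(\log T)$ linear constraints and solves $O(\ell^3)$ concave programs to accuracy $\iota$, each in polynomial time. ∎

## C Deferred Proofs from Section 5

**Proof of Lemma 8.** Let $f(S)=\sum_u\max_{k\in S}\theta_{u,k}$, with $f(\emptyset)=0$. For $\alpha\in[0,1]^U$ and $y\in[0,1]^K$ with $\sum_ky_k\le B$, define
$$\Phi(y,\alpha)=\sum_u\Big(\alpha_u+\sum_ky_k(\theta_{u,k}-\alpha_u)_+\Big).$$

Fix $y$. Place consecutive half-open intervals of lengths $y_1,\dots,y_K$ in $[0,B)$. Draw $\xi$ uniformly from $[0,1)$, and let $S$ consist of the arms whose intervals meet $\xi+\mathbb Z$. Then $|S|\le B$, and $S$ meets any set $I$ of consecutive arms with probability $\min\{1,y(I)\}$.

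By single-peakedness, $I_u(t)=\{k:\theta_{u,k}>t\}$ is such a set. Choose $\alpha_u=\inf\{t\ge0:y(I_u(t))\le1\}$. Then
$$\Phi(y,\alpha)=\sum_u\int_0^1\min\{1,y(I_u(t))\}\,dt=\mathbb Ef(S)\le\mathrm{OPT}.$$
The function $\Phi$ is continuous, affine in $y$ and convex in $\alpha$. By the minimax theorem, a single $\alpha$ satisfies $\Phi(y,\alpha)\le\mathrm{OPT}$ for all $y$.

Now let $y$ be the indicator of a nonempty feasible set $S$. Suppose user $u$'s edge $e$ has two real endpoints, with means $v\ge v'$. The user's term in $\Phi$ is at least
$$\alpha_u+(v-\alpha_u)_++(v'-\alpha_u)_+=v+(\alpha_u-v)_++(v'-\alpha_u)_+=v+s_u(e).$$
If there is one real endpoint, with mean $v$, the term is at least $v$. Summing over users shows that their distances $s_u$ total at most $\mathrm{OPT}-f(S)$. Average over a random path with edge probabilities $\mu$. ∎

**Proof of Lemma 9.** Let $\eta=\sqrt{\Lambda\ell/n}$. By Lemma 8, pairs $(u,e)$ with $d_u(e)\le s_u(e)/\Lambda$ contribute at most $\mathrm{gap}(\mu)/\Lambda$ to $D$. Pairs with $d_u(e)\le\eta$ contribute at most $U\eta$.

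Fix $u$ and $\delta=2^j\eta<1$ with $j\ge0$. Consider a remaining edge with $d_u(e)\in(\delta,2\delta]$. Its two intervals intersect, so its two means differ by at most $4\delta$. Also $s_u(e)<2\Lambda\delta$. Both means therefore lie in
$$J=[\alpha_u-6\Lambda\delta,\ \alpha_u+6\Lambda\delta].$$

Some endpoint has width greater than $\delta$, so its pooled interval from the last batch does too. Intervals only shrink, so the edge was already contested during that batch. It thus contributed $\mu(e)/2$ to the probability that the user pulled this endpoint.

Apply Lemma 6 to the user's two chains. The total $\mu_u$-mass of these edges is at most
$$2\cdot2(1+24\Lambda)\frac{256\ell}{n\delta^2},$$
so they contribute $O(\Lambda\ell/(n\delta))$ to $D$. Summing over $j$ gives $O(\Lambda\ell/(n\eta))=O(\eta)$ per user. ∎

**Proof of Theorem 10.** Let $\mathrm{gap}(\mu)\le U/h$. The routine lasts $3N-1$ rounds. We check the other requirements of Definition 1.

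*Regret.* A round costs at most $\mathrm{gap}(\mu)+2D$, where $D$ is evaluated at the start of its batch. The first batch costs at most $U$. For every later batch, apply Lemma 9 with $\Lambda=1$ to the preceding one. The total is $O(NU/h+U\sqrt{\ell N})$, which is $O(NU/h)$ because $N\ge\ell h^2$.

*Validity.* Condition on the paths drawn in the summation stage. Let $\theta^\pm_{u,k}$ be the conditional expectation of $\hat\theta^\pm_{u,k}$. Monotonicity along chains gives $\theta^-_{u,k}\le\theta_{u,k}\le\theta^+_{u,k}$.

By (1), every user in $\mathsf L(a,b)$ pulled $a$ at least $n(a,b)$ times. Each of that user's estimates $\hat\theta^\pm_{u,a}$ is therefore a constant or an average of at least $\max\{1,n(a,b)\}$ rewards. Rewards are independent across users, so Hoeffding's inequality gives
$$\Big|\sum_{u\in\mathsf L(a,b)}(\hat\theta^\pm_{u,a}-\theta^\pm_{u,a})\Big|\le r(a,b).$$
Thus (2) is valid, and its width is at most
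$$\sum_{u\in\mathsf L(a,b)}(\theta^+_{u,a}-\theta^-_{u,a})+4r(a,b).\tag{5}$$
The same holds for $\mathsf R(a,b)$. The frozen rule loses between $0$ and $2d_u(e)$ per user, so the returned interval contains $g(e)$.

*The first term of (5).* Let $x_u$ be the distribution of user $u$'s arm in this stage. Weighted by $\mu$ and summed over both sides of all edges, these terms equal
$$\sum_u\sum_kx_u(k)\,(\theta^+_{u,k}-\theta^-_{u,k}).$$
Arms that the user pulled contribute nothing. The other arms of a chain form maximal segments with no pulls, each of mass less than $8\ell/N$ by (4). On each such segment, $\theta^+-\theta^-$ is constant. By monotonicity, these constants sum to at most $1$ along the chain. The total is therefore at most $16\ell U/N$.

*The second term of (5).* Let $q(a,b)=\sum_{b'\ge b}\mu(a,b')$, so that $n(a,b)\sim\mathrm{Bin}(N,q(a,b))$. Chernoff's inequality gives $n(a,b)\ge Nq(a,b)/2$ whenever $Nq(a,b)\ge8\ell$. In all cases, then,
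$$\max\{1,n(a,b)\}\ge\frac{1+Nq(a,b)}{16\ell}.$$
A completed call has $N\le T$, so for each $a$,
$$\sum_b\frac{\mu(a,b)}{1+Nq(a,b)}\le\int_0^1\frac{dt}{1+Nt}\le\frac\ell N .$$
Moreover, $\sum_e\mu(e)|\mathsf L(e)|\le U$. By Cauchy–Schwarz,
$$\sum_e\mu(e)\,r(e)\le4\ell\sqrt U\sqrt{(K+1)\ell/N}.$$
The right endpoints are symmetric.

*Conclusion.* Apply Lemma 9 with $\Lambda=64\ell$ to the last comparison batch, and add the three contributions to the width:
$$\langle w,\mu\rangle\le\frac U{32\ell h}+O\Big(\frac{U\ell}{\sqrt N}+\ell^{3/2}\sqrt{\frac{UK}N}\Big).$$
Since $N\ge C_1\ell^5h^2(1+K/U)$, this is at most $U/(16\ell h)$ for large $C_1$.

Proposition 5 now gives regret $\tilde O\big(U(h(1+K/U)+T/h)\big)$. If $T\ge1+K/U$, take the largest power of two $h\le\sqrt{T/(1+K/U)}$. Otherwise use $R_T\le UT$. In both cases,
$$R_T=\tilde O\big(U\sqrt{(1+K/U)T}\big)=\tilde O\big(U\sqrt T+\sqrt{UKT}\big).$$
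Finally, $\mathcal M_0$ is a projection of the flow polytope in the proof of Theorem 7, where we may assume $B\le K$. The running time follows as before. ∎

## D Deferred Proofs from Section 6

**Proof of Theorem 11.** Appendix A.2 proves the lower bound.

For the upper bound, root the tree at a user's peak, and link each vertex that has children to one child of greatest height. This partitions the arms into chains whose vertices have heights $0,1,2,\dots$. Hence $\sum_C\min\{|C|,h\}$ counts the vertices of height less than $h$. By induction, a vertex of height $j$ has level at most $j+1$, so this count is at most $\lambda_h$.

Pruning never increases the number of leaves, so $\lambda_{2h}\le2\lambda_h$. Apply Theorem 7. ∎

**Proof of Theorem 12.** The Greene–Kleitman theorem [18] states that $\lambda_h$ equals the minimum of $\sum_C\min\{|C|,h\}$ over chain partitions of $P$. Clearly $\lambda_{2h}\le2\lambda_h$, so Theorem 7 gives the upper bound.

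For the lower bound, fix $h$ and a largest union $A$ of $h$ antichains. If $|A|=1$, then $h=1$, and replacing $h$ by $2$ loses only a constant factor. So assume $|A|\ge2$.

Let $r(k)$ be the largest size of a chain in $\{a\in A:a\preceq k\}$, and let $h'=\max_kr(k)\le h$. Put $\varepsilon=\frac18\min\{1/h,\sqrt{|A|/T}\}$, and give every user the means
$$\theta_k=\tfrac12+\varepsilon\big(r(k)+\mathbf 1[k\notin A]\big).$$
These means are monotone in $P$, and remain so when any one mean in $A$ is raised by $\varepsilon$.

Pair up the users, and fix the arm of any leftover user. Each pair may take any $(a,a')\in A^2$ with $r(a)+r(a')=h'+1$, independently of the other pairs. All these choices have equal value, and every $a\in A$ occurs in one of them.

Now raise an independent uniform arm of $A$ by $\varepsilon$ for the first user of each pair. By Lemma 13, the regret is at least
$$\lfloor U/2\rfloor\,\varepsilon T/4=\Omega\big(U\min\{T/h,\sqrt{\lambda_hT}\}\big).$$
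Maximizing over $h$ completes the proof. ∎
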